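\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Polynomial-size chaining]{Polynomial-Size Chaining for Canonical Processes: The Second-Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider canonical processes with independent symmetric coordinates and finite index sets. Chaining, convex hull and witness arguments all bound the supremum by a sum of nonnegative monotone functions of sums of independent variables. For identically distributed coordinates with a moment of order greater than one, we prove that polynomially many such terms always give the expected supremum up to a constant if and only if the coordinates have a moment of order greater than two. For Pareto tails of index $a$ slightly above $2$, the optimal degree of the polynomial is of order $1/(a-2)$. For normalized coordinates with a uniform weak $L_q$ bound, $q>2$, and efficiently computable tails, we obtain a deterministic polynomial-time algorithm that finds the expected supremum up to a universal factor.
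\end{abstract}

\maketitle

\section{Introduction}

Let $Y=(Y_1,\dots,Y_d)$ have independent, symmetric and integrable coordinates. A finite set $T\subset\R^d$ indexes the \emph{canonical process} $X_t=\langle t,Y\rangle$, and we are interested in
\[
S(T)=\E\max_{t\in T}X_t .
\]
Translating $T$ does not change $S(T)$. We therefore assume throughout that $0\in T$, and we write $n=|T|\ge2$.

For Gaussian coordinates, $S(T)$ is described by the majorizing measure theorem of Fernique and Talagrand \cite{tal87,talbook}. Lata{\l}a \cite{lat97} treated log-concave tails under a $\Delta_2$-condition, Lata{\l}a and Tkocz \cite{lt} treated regularly growing moments, and Bednorz and Lata{\l}a \cite{bl} settled the Bernoulli case. Hu, Wang and Wu \cite{hww1,hww2} recently covered all log-concave tails; see also \cite{bmm2}. For heavier tails the convex hull form of these results can fail \cite{hw}. For arbitrary coordinates, the method of Bednorz and Martynek \cite{bm}, presented in \cite[Chapter 11]{talbook}, splits the process into a part controlled by chaining and a part without cancellation. Large values of processes without cancellation are explained by the witnesses of Park and Pham \cite{pp}; see \cite{bmm1} for positive canonical processes. These are existence theorems, and they give no polynomial bound on the number of witnesses.

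The Gaussian theory is also effective. Ding, Lee and Peres \cite{dlp} used separated trees to compute $S(T)$ up to a constant in deterministic polynomial time. Meka \cite{meka} obtained an approximation scheme, and Borst, Dadush, Olver and Sinha \cite{bdos} based the theory on convex programming. Our starting point is the work of Hu, Ulyanov and Wang \cite{huw}, continued in \cite{hww3}, which extends the trees and the algorithm of \cite{dlp} to log-concave tails under the $\Delta_2$-condition. It leads to the question of which distributions admit a majorizing measure theorem of polynomial size. The following definition makes the question independent of any particular kind of tree.

\begin{definition}
A function $Z:\R^d\to\R$ is \emph{additive} if $Z(y)=\sum_i f_i(y_i)$ for some Borel functions $f_i$. A \emph{certificate of length $N$} for $T$ is an inequality
\begin{equation}\label{eq:cert}
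\max_{t\in T}\langle t,y\rangle\le\sum_{l=1}^N g_l(Z_l(y))\qquad(y\in\R^d),
\end{equation}
where the $Z_l$ are additive and the $g_l:\R\to[0,\infty)$ are nondecreasing. Its \emph{cost} is $\sum_l\E g_l(Z_l(Y))$.
\end{definition}

The cost is an upper bound for $S(T)$ that involves only real sums of independent variables. Bounds obtained by summing over the links of a chain, truncated or not, have the form \eqref{eq:cert}. So do the convex hull bounds $u+\sum_l(\langle s_l,y\rangle-u)_+$, $u\ge0$, studied in \cite{lat23}. So do weighted covers by witnesses, because the indicator of a product set is a nondecreasing function of an additive function.

Our main result shows that the dividing line lies far beyond log-concavity.

\begin{theorem}\label{thm:main}
Let the $Y_i$ be independent copies of a nonzero symmetric variable that has a finite moment of some order greater than $1$. The following are equivalent.
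\begin{enumerate}[\rm(a)]
\item $\E|Y_1|^q<\infty$ for some $q>2$.
\item There are $K,C\ge1$ such that every $T$, in every dimension, has a certificate of cost at most $KS(T)$ and length at most $n^C$.
\item The same holds with length at most $(nd)^C$.
\item There are $K,C\ge1$ such that, for every $T$ in every dimension, each random vector $Y'$ satisfying
\begin{equation}\label{eq:dom}
\P(Z(Y')\ge0)\le2\P(Z(Y)\ge0)+(nd)^{-C}\quad\text{for all additive }Z
\end{equation}
also satisfies $\P(\max_{t\in T}\langle t,Y'\rangle>KS(T))\le1/100$.
\end{enumerate}
\end{theorem}

No independence is required of $Y'$ in (d). Both directions of the theorem are quantitative. Below, $L$ denotes a universal constant whose value may vary.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge1$ and $2<q\le3$. Let the $Y_i$ be independent and symmetric, with
\begin{equation}\label{eq:tail}
\E|Y_i|=1,\qquad \P(|Y_i|>u)\le(\alpha/u)^q\quad(u>0).
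\end{equation}
Then every $T$ has a certificate of cost at most $LS(T)$ and length at most $C(\alpha,q)\,n^{L\alpha^q/(q-2)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For $K\ge1$ and $1<s<2$ there is $c=c(K,s)>0$ with the following property. Let the $Y_i$ be symmetric and i.i.d., and suppose that
\[
a:=\sup\{q:\E|Y_1|^q<\infty\}\in(s,\infty).
\]
If $C\ge1$ and $C(a-2)\le c$, then in arbitrarily large dimensions $d$ there are sets $T$ for which every certificate of cost at most $KS(T)$ has length greater than $(nd)^C$.
\end{theorem}

When $1<a\le2$, for instance for stable laws of index in $(1,2)$, every $C$ is allowed. For the Pareto law $\P(|Y_1|>u)=u^{-a}$, $u\ge1$, with $2<a\le3$, condition \eqref{eq:tail} holds after rescaling with $\alpha=1$ and $q=a$. Thus, for each sufficiently large fixed $K$, the best exponent of $n$ is of exact order $1/(a-2)$ as $a\downarrow2$.

The proof of Theorem \ref{thm:upper} expresses $S(T)$ through two linear programs of polynomial size. Under \eqref{eq:tail}, and given access to the tail probabilities, this yields a deterministic polynomial-time algorithm with a universal approximation ratio (Theorem \ref{thm:alg}). All log-concave tails are included, with $q=3$ and a universal $\alpha$, so the regularity assumptions of \cite{huw,hww3} are not needed. Weibull laws, log-normal laws and Student laws with more than two degrees of freedom are included as well. Theorem \ref{thm:lower} is unconditional, but it concerns certificates and is not a lower bound for arbitrary algorithms.

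Our upper bound starts from \cite{bm,talbook} and \cite{pp}. The new step is a count. The jumps that a good chain fails to absorb have total inverse square size $O(\log n)$, and a moment above the second then leaves only polynomially many relevant patterns of jumps. For the lower bound we build an index set whose supremum is large whenever the positions of the largest coordinates satisfy certain parity conditions. Imposing these conditions increases the probability of an event $\{Z\ge0\}$, with $Z$ additive, by at most a constant factor and a negligible error. To prove this we adapt the lifting method of communication complexity \cite{glmwz,gpw}.

Section 2 fixes the notation and states the two main external results. Section 3 introduces the dual functional. Section 4 proves the three theorems, using an example that is constructed in Section 5. Section 6 contains the algorithm.

\section{Preliminaries}

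We write $A\lesssim B$ for $A\le LB$, and $[m]=\{1,\dots,m\}$. The letters $\varepsilon_i,\varepsilon_e$ denote independent random signs, independent of everything else. We use the contraction principle in the form of \cite[Theorem 6.5.1]{talbook}: applying a $1$-Lipschitz map that fixes $0$ to each coordinate does not increase the expected supremum of a Bernoulli process.

Let $\D=\{1,2,4,\dots\}$. For $u\in\R$, let $\bar u$ be the least element of $\D$ that is at least $|u|$. For independent integrable $\D$-valued variables $V_1,\dots,V_d$ put
\[
S_V=\E\max_{t\in T}\sum_it_i\varepsilon_iV_i .
\]
The main example is $V_i=\bar Y_i$ with $\E|Y_i|=1$. Then $|Y_i|\le V_i\le1+2|Y_i|$, so contraction and Jensen's inequality give
\begin{equation}\label{eq:SV}
S(T)\le S_V\le3S(T).
\end{equation}
Until the end of Section 3 the $V_i$ are arbitrary. For $s,t\in T$ we have
\begin{equation}\label{eq:diam}
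\E\max_i|t_i-s_i|V_i\le\E\Big|\sum_i(t_i-s_i)\varepsilon_iV_i\Big|\le2S_V,
\qquad \|t-s\|_2\le3S_V .
\end{equation}
The last bound follows from $V_i\ge1$ and Khintchine's inequality.

A \emph{site} is a pair $e=(i,v)\in[d]\times\D$. We set $p_e=\P(V_i=v)$, and $x[e]=x_iv$ for $x\in\R^d$. Our family of distances is
\[
\varphi_\rho(x)=\sum_ep_e\min\{x[e]^2/\rho^2,1\}\quad(\rho>0),\qquad\varphi_0(x)=|\supp x| .
\]
Let $\rho_k(x)$ be the least $\rho\in\{0\}\cup2^{\mathbb Z}$ with $\varphi_\rho(x)\le2^k$. It is nonincreasing in $k$. Since $\varphi_\rho(x+x')\le2\varphi_\rho(x)+2\varphi_\rho(x')$,
\begin{equation}\label{eq:tri}
\rho_{k+2}(x+x')\le\max\{\rho_k(x),\rho_k(x')\}.
\end{equation}

Put $N_k=2^{2^k}$. A sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $T$ is \emph{admissible} if $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le N_k$. The cell of $\mathcal A_k$ containing $t$ is $A_k(t)$.

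\begin{theorem}[{\cite[Theorem 11.7.1]{talbook}, after \cite{bm}}]\label{thm:BM}
There are a universal $L_0$ and an admissible sequence of partitions of $T$ such that
\[
\sum_{k\ge0}2^k\max_{s\in A_k(t)}\rho_{k+2}(t-s)\le L_0S_V\qquad(t\in T).
\]
\end{theorem}

This is the general lower bound for random series of functions, applied to $t\mapsto t_iV_i$. The quantity called $\varphi_j(s,t)$ there is our $\varphi_{r^{-j}}(s-t)$.

\begin{theorem}[{\cite[Theorem 1.2]{pp}}]\label{thm:PP}
There is a universal $L_1$ with the following property. Let $\Phi(A)=\max_\lambda\sum_{e\in A}\lambda_e$ be a maximum of finitely many nonnegative weight functions on a finite set. Let $A_\theta$ contain each element independently with probability $\theta\in(0,1)$, and suppose that $\E\Phi(A_\theta)>0$. Then there is a family $\mathcal G$ of subsets with $\sum_{G\in\mathcal G}\theta^{|G|}\le1/2$ such that each $A$ with $\Phi(A)\ge L_1\E\Phi(A_\theta)$ contains a member of $\mathcal G$.
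\end{theorem}

Let $k_*$ be the least positive integer with $N_{k_*}\ge n$, so that $2^{k_*}\le2\log_2n$.

\begin{definition}
A \emph{chain} is a sequence of maps $\pi_0,\dots,\pi_{k_*}:T\to T$ with $\pi_0(t)=0$, $\pi_{k_*}(t)=t$ and $|\pi_k(T)|\le2N_k$. Put
\[
r_k(t)=\rho_{k+4}(t-\pi_k(t)),\qquad\Gamma=\max_{t\in T}\sum_{k=0}^{k_*}2^kr_k(t).
\]
The chain is \emph{good} if $\Gamma\le2L_0S_V$.
\end{definition}

Good chains exist: for $k<k_*$, choose one point in each cell given by Theorem \ref{thm:BM}, and take the point $0$ when $k=0$.

\section{Spread condition}

Fix a chain. For $1\le k\le k_*$ put $\Delta_k(t)=\pi_k(t)-\pi_{k-1}(t)$ and $\sigma_k(t)=\rho_{k+6}(\Delta_k(t))$. We omit $t$ when it is fixed. By \eqref{eq:tri} we have $\sigma_k\le r_k+r_{k-1}$, so
\begin{equation}\label{eq:sigma}
\sum_{k\ge1}2^k\sigma_k(t)\le3\Gamma .
\end{equation}
We truncate each link at its own scale and record what is left:
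\[
a_t(e)=\sum_{k\ge1}\Delta_k[e]\,\one\{|\Delta_k[e]|\le\sigma_k\},\qquad w_t(e)=\big|t[e]-a_t(e)\big| .
\]
The weight $w_t$ vanishes outside
\[
E_t=\{e:|\Delta_k[e]|>\sigma_k\text{ for some }k\}.
\]
For a finite set $W$ of sites put $w_t(W)=\sum_{e\in W}w_t(e)$ and $w(W)=\max_{t\in T}w_t(W)$.

The next three lemmas are a version of the decomposition argument in \cite{bm} and \cite[Chapter 11]{talbook}. We give the proofs because we need this explicit form of $w_t$.

Call $(k,x)$ a \emph{link} if $x=\Delta_k(t)$ for some $t$ and $\rho_{k+6}(x)>0$. There are at most $nk_*\le n^2$ links. For a finitely supported real family $\xi=(\xi_e)$ set
\[
\Psi(\xi)=384\,\Gamma+3\Gamma\sum_{\text{links }(k,x)}\bigg(\sum_{e:\,|x[e]|\le\rho_{k+6}(x)}\frac{x[e]\,\xi_e}{\rho_{k+6}(x)}-2^{k+7}\bigg)_+ .
\]

\begin{lemma}\label{lem:small}
We have $\sum_ea_t(e)\xi_e\le\Psi(\xi)$ for every $t\in T$. If $\xi$ is random and
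\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_eb_e\xi_e\Big)\le\exp\Big(\sum_ep_eb_e^2\Big)\quad\text{whenever all }|b_e|\le1,
\end{equation}
then $\E\Psi(\xi)\le387\,\Gamma$.
\end{lemma}

\begin{proof}
Apply $z\le2^{k+7}\sigma_k+\sigma_k(z/\sigma_k-2^{k+7})_+$ to the contribution $z$ of each link of $t$, and use \eqref{eq:sigma}. Indices with $\sigma_k=0$ contribute nothing. This proves the first claim.

By \eqref{eq:mgf} and $u_+\le\exp u$, the positive part belonging to $(k,x)$ has mean at most $\exp(2^{k+6}-2^{k+7})$. There are at most $4N_k^2$ links with index $k$, and $\sum_{k\ge1}4N_k^2\exp(-2^{k+6})\le1$.
\end{proof}

\begin{lemma}\label{lem:mean}
For every $t\in T$ we have $\sum_ep_ew_t(e)\lesssim\Gamma+S_V$.
\end{lemma}

\begin{proof}
For $e\in E_t$, let $j(e)$ be the least $k\ge0$ such that either $|(t-\pi_k(t))[e]|>r_k$, or $k\ge1$ and $|\Delta_k[e]|>\sigma_k$. The definitions of $r_j$ and $\sigma_j$ give
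\[
\sum_{e:\,j(e)=j}p_e\le2^{j+4}+2^{j+6}.
\]
If $j(e)=j\ge1$, no link before the $j$th is truncated at $e$. Hence $w_t(e)\le r_{j-1}+\sum_{k\ge j}\sigma_k$. If $j(e)=0$, then $w_t(e)\le|t[e]|+\sum_{k\ge1}\sigma_k$. Summing and using \eqref{eq:sigma}, we obtain
\[
\sum_ep_ew_t(e)\le L\Gamma+\sum_i\E\eta_i,\qquad\eta_i=|t_i|V_i\one\{|t_i|V_i>r_0\}.
\]
Let $n_i$ be the number of $i'\ne i$ with $\eta_{i'}\ne0$. It is independent of $\eta_i$, and its mean is at most $\varphi_{r_0}(t)\le16$. By \eqref{eq:diam} and Jensen's inequality,
\[
2S_V\ge\E\max_i\eta_i\ge\sum_i\E\frac{\eta_i}{1+n_i}\ge\frac1{17}\sum_i\E\eta_i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sel}
Let $F$ be a finite set of sites, and let $(\delta_e)_{e\in F}$ be independent $\{0,1\}$-valued variables with means $p_e$. Then
\[
J:=\E\max_{t\in T}\sum_{e\in F}\delta_ew_t(e)\lesssim\Gamma+S_V .
\]
\end{lemma}

\begin{proof}
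As in the Gin\'e--Zinn inequality \cite{gz}, symmetrization and contraction give
\[
J\le\max_t\sum_ep_ew_t(e)+2\E\max_t\sum_{e\in F}\varepsilon_e\delta_e\big(t[e]-a_t(e)\big).
\]
Lemma \ref{lem:mean} bounds the first term. The family $\xi_e=-\varepsilon_e\delta_e$, extended by zero outside $F$, satisfies \eqref{eq:mgf}, because $\cosh b\le1+b^2$ for $|b|\le1$. So the part involving $a_t$ is at most $L\Gamma$.

The remaining process is $\sum_it_iU_i$, where $U_i=\sum_{e=(i,v)\in F}\varepsilon_e\delta_ev$. The $U_i$ are independent and symmetric. Also, $|U_i|$ is at most twice the largest selected $v$, so a union bound shows that it is stochastically dominated by $2V_i$. By contraction, the expected supremum of this process is at most $2S_V$.
\end{proof}

A \emph{pattern} is a set of sites containing at most one site $(i,v)$ for each $i$. Put
\[
p(W)=\prod_{e\in W}p_e,\qquad h(W)=\prod_{(i,v)\in W}v .
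\]
For $H\ge1$, let $\W_H$ consist of the patterns $W$ that have $h(W)\le H$ and are contained in some $E_t$. This family is finite and closed under taking subsets. The following notion is Talagrand's \cite{talsmall}, with unequal probabilities.

\begin{definition}[Spread condition]
A nonnegative measure $\nu$ on $\W_H$ is \emph{spread} if $\nu\{W:W\supset I\}\le p(I)$ for every $I\in\W_H$, including $I=\varnothing$. We put
\begin{equation}\label{eq:LP}
\Lambda_H=\max\Big\{\sum_{W\in\W_H}\nu(W)w(W):\nu\text{ is spread}\Big\}.
\end{equation}
\end{definition}

By linear programming duality there are numbers $c_I\ge0$, $I\in\W_H$, such that
\begin{equation}\label{eq:dual}
w(W)\le\sum_{I\subset W}c_I\quad(W\in\W_H),\qquad\sum_Ic_Ip(I)=\Lambda_H .
\end{equation}

\begin{proposition}\label{prop:spread}
For every $H\ge1$ we have $\Lambda_H\lesssim\Gamma+S_V$.
\end{proposition}

\begin{proof}
Let $F$ be the set of sites $e=(i,v)$ with $v\le H$ and $p_e>0$. By Lemma \ref{lem:sel} it suffices to prove $\Lambda_H\lesssim J$. Let $\nu$ be spread. After adding mass at $\varnothing$, it is the law of a random pattern $W\subset F$. If $J=0$ then $w(W)=0$, so assume that $J>0$.

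Put $F_0=\{e\in F:w(\{e\})>2J\}$. By Markov's inequality, with probability at least $1/2$ we have $\delta_e=0$ for all $e\in F_0$. So a given $e\in F_0$ is the only selected site of $F_0$ with probability at least $p_e/2$. These events are disjoint, whence
\[
\E w(W\cap F_0)\le\sum_{e\in F_0}p_ew(\{e\})\le2J .
\]

Replace each $e\in F$ by $m_e=\lceil p_e/\theta\rceil$ copies. As $\theta\to0$, the number $1-(1-\theta)^{m_e}$ tends to $1-\exp(-p_e)<p_e$. Fix $\theta$ such that it is at most $p_e$ for every $e\in F$. For a set $A$ of copies, let $\Phi(A)$ be the value of $w$ on the set of sites represented in $A$. This is a maximum of nonnegative weight functions, indexed by $t$ and by a choice of one copy of each site. Moreover $0<\E\Phi(A_\theta)\le J$. Let $\mathcal G$ be given by Theorem \ref{thm:PP}.

Form $\widetilde W$ by choosing independently a uniform copy of each site of $W$. The spread condition gives $\P(\widetilde W\supset G)\le\theta^{|G|}$ for every set $G$ of copies. Suppose that $w(W\setminus F_0)\ge j(L_1+2)J$. All weights outside $F_0$ are at most $2J$, so we can greedily find $j$ disjoint subsets of $W$ on each of which $w\ge L_1J$. Then $\widetilde W$ contains $j$ disjoint members of $\mathcal G$. This has probability at most $(\sum_{G\in\mathcal G}\theta^{|G|})^j\le2^{-j}$. Hence $\E w(W\setminus F_0)\le2(L_1+2)J$.
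\end{proof}

\section{The proofs of the main results}

\subsection{The proof of Theorem \ref{thm:upper}}
Put $\delta=q-2\in(0,1]$ and $\beta=(2\alpha)^q$. Under \eqref{eq:tail}, the variables $V_i=\bar Y_i$ satisfy
\begin{equation}\label{eq:M}
\P(V_i=v)\le\beta v^{-2-\delta}\qquad(i\in[d],\ v\in\D).
\end{equation}
For $y\in\R^d$ let $W(y)=\{(i,\bar y_i):i\in[d]\}$ and $W_t(y)=W(y)\cap E_t$. The next lemma is where the exponent $2$ enters.

\begin{lemma}\label{lem:count}
For every chain, $|\W_H|\le H^2n^{501}$. Under \eqref{eq:M} we also have $\E h(W_t(V))^\delta\le n^{500\beta}$ for every $t\in T$.
\end{lemma}

\begin{proof}
Fix $t$, $k$ and $i$. The sum of $v^{-2}$ over those $v\in\D$ with $|\Delta_{k,i}|v>\sigma_k$ is at most $\frac43\min\{\Delta_{k,i}^2/\sigma_k^2,1\}$. When $\sigma_k=0$, read this minimum as $\one\{\Delta_{k,i}\ne0\}$. Since $V_i\ge1$, it follows that
\begin{equation}\label{eq:budget}
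\sum_{(i,v)\in E_t}v^{-2}\le\frac43\sum_{k=1}^{k_*}\varphi_{\sigma_k}(\Delta_k)\le\frac43\,2^{k_*+7}\le500\log n .
\end{equation}
So the number of patterns $W\subset E_t$ with $h(W)\le H$ is at most
\[
H^2\sum_{W\subset E_t}h(W)^{-2}\le H^2\prod_{(i,v)\in E_t}(1+v^{-2})\le H^2n^{500}.
\]
By independence, \eqref{eq:M} and \eqref{eq:budget},
\[
\E h(W_t(V))^\delta\le\prod_i\Big(1+\sum_{v:\,(i,v)\in E_t}\beta v^{-2}\Big)\le n^{500\beta}.\qedhere
\]
\end{proof}

We can now prove the dual formula.

\begin{theorem}\label{thm:formula}
Assume \eqref{eq:M}, and let the chain be good. There is a universal $L_2$ such that, whenever
\begin{equation}\label{eq:H}
H^\delta\ge L_2\beta\delta^{-2}n^{500\beta+4},
\end{equation}
we have
\[
S_V\lesssim\Gamma+\Lambda_H\lesssim S_V .
\]
Moreover, if $Y$ has independent symmetric coordinates with $\bar Y_i=V_i$, then $T$ has a certificate of cost at most $LS_V$ and length at most $1+n^2+n+H^2n^{501}$.
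\end{theorem}

\begin{proof}
The bound $\Gamma+\Lambda_H\lesssim S_V$ follows from Proposition \ref{prop:spread}.

The variable $w_t(W_t(V))=\sum_iw_t(i,V_i)$ is a sum of independent terms. We have $w_t(i,v)\le v\sum_k|\Delta_{k,i}|$ and $\E V_i^2\lesssim\beta/\delta$. Lemma \ref{lem:mean} and \eqref{eq:diam} therefore give
\[
\E w_t(W_t(V))^2\le LS_V^2+\frac{L\beta}{\delta}\Big(\sum_k\|\Delta_k\|_2\Big)^2\le An^2S_V^2,
\]
where $A$ is a universal multiple of $\beta/\delta$. Put $M=4An^3S_V$ and
\[
Z_t(y)=w_t(W_t(y))+M\log\big(h(W_t(y))/H\big).
\]
This function is additive. Subtract $M$ from its first term and add $M$ to the second. The inequalities $(u-M)_+\le u^2/M$ and $(1+\log u)_+\le3u^\delta/\delta$, together with Lemma \ref{lem:count}, give
\begin{equation}\label{eq:rare}
\E Z_t(Y)_+\le\frac{An^2S_V^2}{M}+\frac{3Mn^{500\beta}}{\delta H^\delta}\le\frac{S_V}{2n},
\end{equation}
provided that $L_2$ is large enough.

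For $e=(i,v)$ put $\xi_e(y)=(y_i/v)\one\{\bar y_i=v\}$. Then $|\xi_e|\le1$, and
\[
\langle t,y\rangle=\sum_et[e]\xi_e(y)\le\Psi(\xi(y))+w_t(W_t(y)).
\]
If $h(W_t(y))\le H$, we bound the last term by \eqref{eq:dual}. Otherwise it is at most $Z_t(y)$. Consequently, for every $y\in\R^d$,
\begin{equation}\label{eq:final}
\max_{t\in T}\langle t,y\rangle\le\Psi(\xi(y))+\sum_{I\in\W_H}c_I\one\{I\subset W(y)\}+\sum_{t\in T}Z_t(y)_+ .
\end{equation}
Since $\one\{I\subset W(y)\}=(\sum_{(i,v)\in I}\one\{\bar y_i=v\}-|I|+1)_+$, the right side is a sum of positive parts of additive functions. Lemma \ref{lem:count} gives the stated length.

Independence and symmetry show that $\xi(Y)$ satisfies \eqref{eq:mgf}. By Lemma \ref{lem:small}, \eqref{eq:dual} and \eqref{eq:rare}, the cost of \eqref{eq:final} is at most
\[
387\,\Gamma+\Lambda_H+S_V/2\lesssim S_V .
\]
Finally, take $Y_i=\varepsilon_iV_i$. The cost is then at least $S_V$, so $S_V\le774\,\Gamma+2\Lambda_H$.
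\end{proof}

Theorem \ref{thm:upper} follows from \eqref{eq:SV} by taking equality in \eqref{eq:H}, since $1\le\beta\le8\alpha^q$.

\subsection{The proofs of Theorems \ref{thm:main} and \ref{thm:lower}}
A short certificate continues to work for any vector dominated by $Y$.

\begin{lemma}\label{lem:transfer}
Suppose that $T$ has a certificate of length at most $(nd)^C$ and cost at most $\kappa$, where $\kappa>0$. If $Y'$ satisfies \eqref{eq:dom} with $C+8$ in place of $C$, then
\[
\P\big(\max_{t\in T}\langle t,Y'\rangle>400\kappa\big)\le1/100 .
\]
\end{lemma}

\begin{proof}
Put $b=400\kappa$. Each set $\{g_l>u\}$ is empty or an increasing union of half-lines $[z,\infty)$. So \eqref{eq:dom} extends to the events $\{g_l(Z_l)>u\}$. Hence
\[
b\,\P\big(\max_t\langle t,Y'\rangle>b\big)\le\sum_l\int_0^b\P\big(g_l(Z_l(Y'))>u\big)\,du\le2\kappa+b(nd)^{-8}.
\]
It remains to note that $nd\ge2$ and $1/200+1/256<1/100$.
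\end{proof}

The following proposition is proved in Section 5.

\begin{proposition}\label{prop:example}
For $K\ge1$ and $1<s<2$ there is $c_0=c_0(K,s)>0$ with the following property. Let $Y$ and $a\in(s,\infty)$ be as in Theorem \ref{thm:lower}, and let $C\ge1$ satisfy $C(a-2)\le c_0$. Then in arbitrarily large dimensions there are $T$ and $Y'$ such that \eqref{eq:dom} holds and
\[
\P\big(\max_{t\in T}\langle t,Y'\rangle>KS(T)\big)\ge1/84 .
\]
\end{proposition}

To obtain Theorem \ref{thm:lower}, take $c=c_0(400K,s)/9$. Apply the proposition with $400K$ and $C+8\le9C$, and use Lemma \ref{lem:transfer} with $\kappa=KS(T)$.

In Theorem \ref{thm:main}, (a) implies (b) by Markov's inequality and Theorem \ref{thm:upper}, after rescaling and replacing $q$ by $\min\{q,3\}$. Clearly (b) implies (c), and (c) implies (d) by Lemma \ref{lem:transfer}. If (a) fails, then $1<a\le2$. With any $s\in(1,a)$, Proposition \ref{prop:example} then applies for all $K$ and $C$, so (d) fails.

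\section{The critical example}

We prove Proposition \ref{prop:example}. The notation of Sections 2 and 3 is not used here.

\subsection{Parameters}
Choose an integer $R\ge2$, depending only on $K$ and $s$, such that
\begin{equation}\label{eq:R}
\frac{2s}{s-1}R^{1/s-1}<\frac1{5K}.
\end{equation}
Put $c_0=1/(162R)$, $k=\lceil160C\rceil+1$ and $r=kR$. Since $k\le162C$, we have
\begin{equation}\label{eq:a}
1<s<a\le2+1/r<3 .
\end{equation}
To each $k$-element set $U\subset[r]$ we attach $\lceil e^{5\lambda/4}\rceil$ labels, called \emph{tests}. Let $\Omega$ be the set of all tests, and let $U(\omega)$ be the set to which $\omega$ is attached. Here $\lambda$ is a multiple of $r$, so large that
\begin{equation}\label{eq:lambda}
|\Omega|e^{-3\lambda/2}\le\frac14,\qquad 2(2r^4)^k\exp(-e^{\lambda/8})\le\frac1r .
\end{equation}
Fix a prime $\ell\ge\max\{|\Omega|,5\}$ and put $B=\lambda\ell$. Then $B/r$ is an integer, and $B/r\ge|\Omega|$. All these numbers stay fixed from now on.

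The parameter that tends to infinity is a level $\tau$ at which the tail $G(u)=\P(|Y_1|\ge u)$ is regular. We select it in the manner of P\'olya peaks; see \cite{bgt}.

\begin{lemma}\label{lem:peak}
There is a sequence of levels $\tau\to\infty$ along which $G(\tau)=\tau^{-a+o(1)}$ and
\[
G(u)\le G(\tau)\max\{(\tau/u)^s,(\tau/u)^3\}\qquad(u>0).
\]
\end{lemma}

\begin{proof}
The definition of $a$ gives $G(u)\le u^{-a+o(1)}$ as $u\to\infty$. It also gives sequences $u_0\to\infty$ and $\eta\downarrow0$ with $G(u_0)\ge u_0^{-a-\eta}$. Put $\psi(u)=\min\{(u/u_0)^s,(u/u_0)^3\}$. The function $G\psi$ is upper semicontinuous and vanishes at $0$ and at infinity. Let $\tau$ maximize it.

The displayed inequality follows from $G(u)\le G(\tau)\psi(\tau)/\psi(u)$. Since $(\tau/u_0)^3\ge\psi(\tau)\ge G(u_0)$ and $a<3$, we have $\tau\to\infty$. Finally, $s\le a+\eta\le3$ eventually. Then $\psi(\tau)\le(\tau/u_0)^{a+\eta}$, and $G(\tau)\ge G(u_0)/\psi(\tau)\ge\tau^{-a-\eta}$.
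\end{proof}

Let $Q$ be the largest power of $\ell$ with $Q^BG(\tau)\le1$. Put $M=\lceil1/(Q^BG(\tau))\rceil\le\ell^B$ and $m=MQ^B$. Then $Q\to\infty$ and
\begin{equation}\label{eq:m}
1\le mG(\tau)\le2,\qquad m=\tau^{a+o(1)} .
\end{equation}
All statements below are for sufficiently large $\tau$ in the sequence.

\subsection{Parity conditions}
Let $\F$ be the field with $Q$ elements, and let $\Tr:\F\to\F_\ell$ be its trace. Choose elements $\gamma_\omega\in\F$, $\omega\in\Omega$, that are linearly independent over $\F_\ell$. For $x=(x_1,\dots,x_r)\in(\F^B)^r$, $\omega\in\Omega$ and $b\in[B]$, define
\[
z_{\omega,b}(x)=\Tr\Big(\gamma_\omega\sum_{\substack{u,u'\in U(\omega)\\u<u'}}x_{u,b}\,x_{u',b}\Big).
\]
Let $N_\omega(x)$ be the number of $b$ with $z_{\omega,b}(x)=0$. We say that $x$ \emph{passes} $\omega$ if $N_\omega(x)\ge1$. Put
\[
f(x)=\prod_{\omega\in\Omega}\big(1-(-1)^{N_\omega(x)}\big).
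\]
Then $0\le f\le2^{|\Omega|}$, and if $f(x)>0$ then $x$ passes every test.

A random vector in $\F^B$ is \emph{dense off} $J\subset[B]$ if its restriction to $J$ is constant and, for every $I\subset[B]\setminus J$, its restriction to $I$ takes each value with probability at most $Q^{-0.9|I|}$.

\begin{lemma}\label{lem:dense}
Let $x_1,\dots,x_r$ be independent, with $x_u$ dense off $J_u$ and $\sum_u|J_u|\le(k-1)B/4$. Then $1/2\le\E f(x)\le2$. Furthermore, a uniform $x$ passes all the tests attached to a given $U$ with probability at most $2\exp(-e^{\lambda/8})$.
\end{lemma}

\begin{proof}
Call $b$ \emph{free} if it lies in at most $k-2$ of the sets $J_u$. At least $3B/4$ indices are free. Let $\chi$ be a nontrivial additive character of $\F_\ell$. Consider coefficients $c_{\omega,b}\in\F_\ell$ such that $c_{\omega_0,b_0}\ne0$ for some $\omega_0$ and some free $b_0$. We claim that
\begin{equation}\label{eq:bias}
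\Big|\E\chi\Big(\sum_{\omega,b}c_{\omega,b}z_{\omega,b}(x)\Big)\Big|\le Q^{-0.4}.
\end{equation}

Choose distinct $u,u'\in U(\omega_0)$ with $b_0\notin J_u\cup J_{u'}$. Put
\[
\kappa_b=\sum_{\omega:\,u,u'\in U(\omega)}c_{\omega,b}\gamma_\omega,\qquad I=\{b\notin J_u\cup J_{u'}:\kappa_b\ne0\}.
\]
Linear independence gives $b_0\in I$. Condition on all the vectors other than $x_u$ and $x_{u'}$. The argument of $\chi$ becomes $\sum_{b\in I}\Tr(\kappa_bx_{u,b}x_{u',b})$, plus a function of $x_u$, plus a function of $x_{u'}$. So the conditional expectation equals
\[
\sum_{\zeta,\zeta'\in\F^I}A(\zeta)A'(\zeta')\,\chi\Big(\sum_{b\in I}\Tr(\kappa_b\zeta_b\zeta'_b)\Big),
\]
where $|A|$ and $|A'|$ are bounded by the mass functions of the restrictions of $x_u$ and $x_{u'}$ to $I$. Thus $\|A\|_2^2,\|A'\|_2^2\le Q^{-0.9|I|}$. The matrix of this bilinear form has orthogonal rows of length $Q^{|I|/2}$. The sum is therefore at most $Q^{-0.4|I|}$ in modulus, which proves \eqref{eq:bias}. (This last step is Lindsey's lemma.)

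Let $z'$ be obtained from the array $z=z(x)$ by replacing all entries in free columns with independent uniform elements of $\F_\ell$. By \eqref{eq:bias}, the Fourier coefficients of the laws of $z$ and $z'$ differ by at most $Q^{-0.4}$. These laws live on a fixed finite group. So their total variation distance is $o(1)$, uniformly over the laws of the $x_u$.

For $z'$, condition on the columns that are not free. The factors of $f$ are then independent, and each has mean within $(1-2/\ell)^{3B/4}\le e^{-3\lambda/2}$ of $1$. By \eqref{eq:lambda}, their product has mean in $[3/4,e^{1/4}]$. This proves the first assertion.

For uniform $x$ take all $J_u$ empty, so that $z'$ is uniform. Each of its rows has no zero with probability $(1-1/\ell)^B\ge e^{-9\lambda/8}$, independently of the other rows. Hence all tests attached to $U$ are passed with probability at most $\exp(-e^{\lambda/8})+o(1)$.
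\end{proof}

\begin{lemma}\label{lem:additive}
Let $x$ be uniform on $(\F^B)^r$. Uniformly over all functions $F_u:\F^B\to\R$, the event $A=\{\sum_uF_u(x_u)\ge0\}$ satisfies
\[
\E f\one_A\le6\P(A)+Q^{-4BC+o(1)} .
\]
\end{lemma}

\begin{proof}
We first treat a product set $A_1\times\dots\times A_r$, using the density-restoring partition of \cite{glmwz,gpw}. Each $A_u$ is divided into pieces as follows. Let $A'$ be the part of $A_u$ not yet removed. Choose $J\subset[B]$, maximal under inclusion, such that for some $\zeta\in\F^J$
\[
|\{x'\in A':x'_J=\zeta\}|\ge Q^{-0.9|J|}|A'| .
\]
The empty set has this property, so $J$ exists. Remove the piece on the left, label it by $J$, and repeat.

By maximality, the uniform law on a piece is dense off its label. Consider the first piece whose label has size $j$. It has at most $Q^{B-j}$ points, so the current set $A'$ has measure at most $Q^{-j/10}$. All pieces with labels of size $j$ lie in this $A'$. It follows that the products of pieces with $\sum_u|J_u|>(k-1)B/4\ge40BC$ have total measure at most $(B+1)^rQ^{-4BC}$. On every other product of pieces, the average of $f$ is at most $2$ by Lemma \ref{lem:dense}. Hence
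\begin{equation}\label{eq:rect}
\E f\one_{A_1\times\dots\times A_r}\le2\P(A_1\times\dots\times A_r)+O(Q^{-4BC}).
\end{equation}

Now let $A$ be as in the statement. For each $u$, enumerate $\F^B$ in nonincreasing order of $F_u$. This identifies $A$ with a downward closed subset of $[Q^B]^r$. Divide $[Q^B]$ into $O(\log Q)$ intervals, in each of which the ratio of the endpoints is at most $1+1/r$. Let $A^+$ be the union of those products of intervals that meet $A$.

The set $\widetilde A=\bigcup_{j\in A}\prod_u(0,j_u]\subset\R^r$ has volume $|A|$. For each $j\in A^+$, the unit cube $\prod_u(j_u-1,j_u]$ lies in $(1+1/r)\widetilde A$. Therefore $|A^+|\le(1+1/r)^r|A|\le3|A|$. Since $A^+\supset A$ is a disjoint union of $O(\log^rQ)$ product sets, \eqref{eq:rect} finishes the proof.
\end{proof}

\subsection{The index set}
We take $d=rm$ and index the coordinates by triples $(u,x',j)\in[r]\times\F^B\times[M]$. The coordinates with a given $u$ form a \emph{group}. A \emph{slab} is a set
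\[
\Sigma(u,J,\zeta)=\{(u,x',j):x'_J=\zeta\},\qquad J\subset[B],\quad|J|=B/r,\quad\zeta\in\F^J .
\]
Each slab has $m'=mQ^{-B/r}=\tau^{a-a/r+o(1)}$ elements.

Call $(x,J)$ \emph{valid} if $|J|=B/r$ and, for each $\omega\in\Omega$, there is $b\in J$ with $z_{\omega,b}(x)=0$. Since $B/r\ge|\Omega|$, every $x$ with $f(x)>0$ belongs to a valid pair. Let $T$ consist of the indicator vectors of the sets
\[
\bigcup_{u\in U'}\Sigma\big(u,J,(x_u)_J\big),\qquad U'\subset[r],\quad(x,J)\text{ valid}.
\]
Then $0\in T$ and $2\le n\le2^{r+B}Q^B$. In particular,
\begin{equation}\label{eq:size}
nd\le Q^{3B}.
\end{equation}

Put $\epsilon=1/(4r)$ and $\tau'=\tau^{1-\epsilon}$. Call a coordinate $i$ \emph{large} if $|Y_i|>\tau'$. Call it \emph{crowded} if it is large and shares a slab with another large coordinate. Set
\[
D_1=\max_{\text{slabs }\Sigma}\Big|\sum_{i\in\Sigma}Y_i\one\{|Y_i|\le\tau'\}\Big|,\qquad D_2=\sum_{i\text{ crowded}}|Y_i| .
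\]

\begin{lemma}\label{lem:noise}
We have $\E D_1=o(\tau)$ and $\E D_2=o(\tau')$. In particular, with probability $1-o(1)$ no coordinate is crowded.
\end{lemma}

\begin{proof}
From $G(u)\le u^{-a+o(1)}$ we get $\E Y_1^2\one\{|Y_1|\le\tau\}\le\tau^{(2-a)_++o(1)}$. So each sum in $D_1$ has variance at most $\tau^{\max\{a,2\}-a/r+o(1)}$. By \eqref{eq:a},
\[
\max\{a,2\}-a/r\le2-(a-1)/r<2 .
\]
The summands are symmetric and bounded by $\tau'$, and the number of slabs is polynomial in $\tau$. Bernstein's inequality now gives $\E D_1=o(\tau)$.

Each coordinate lies in at most $2^B$ slabs. By independence,
\[
\E D_2\le rm\,\E\big[|Y_1|\one\{|Y_1|>\tau'\}\big]\,2^Bm'G(\tau')\le\tau^{1+\epsilon(2a-1)-a/r+o(1)} .
\]
The last exponent equals $1-\epsilon-a/(2r)+o(1)$. Finally, a crowded coordinate forces $D_2>\tau'$.
\end{proof}

\begin{lemma}\label{lem:S}
We have $KS(T)<r\tau/5$.
\end{lemma}

\begin{proof}
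Call a coordinate \emph{heavy} if $|Y_i|\ge\tau/r$. Let $\mathcal E$ be the event that, for some $k$-element set $U$, there are heavy coordinates $(u,x_u,j_u)$, $u\in U$, such that $(x_u)_{u\in U}$ passes all tests attached to $U$. Lemma \ref{lem:peak} and \eqref{eq:m} give $mG(\tau/r)\le2r^3$. By Lemma \ref{lem:dense} and \eqref{eq:lambda},
\[
\P(\mathcal E)\le\binom rk(2r^3)^k\cdot2\exp(-e^{\lambda/8})\le\frac1r .
\]

Fix $t\in T$. Its support contains at most one large uncrowded coordinate from each group. Those that are not heavy contribute at most $\tau$ in total. Any $k$ coordinates of the support that lie in distinct groups pass all the tests attached to those groups, because $z_{\omega,b}$ depends only on the entries $x_{u,b}$ with $u\in U(\omega)$. So outside $\mathcal E$, at most $k-1$ of the large uncrowded coordinates of the support are heavy. With $v=R^{1/s}$, we obtain
\[
\max_{t\in T}X_t\le rD_1+D_2+\tau+(k-1+r\one_{\mathcal E})v\tau+\sum_i(|Y_i|-v\tau)_+ .
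\]
By Lemma \ref{lem:peak} and \eqref{eq:m}, the last sum has mean at most $2r\tau v^{1-s}/(s-1)$. Hence
\[
S(T)\le2\tau+kv\tau+\frac{2r\tau v^{1-s}}{s-1}\le\frac{2s}{s-1}R^{1/s-1}\,r\tau ,
\]
and \eqref{eq:R} applies.
\end{proof}

\subsection{The dominated vector}
Start from an i.i.d.\ array with the law of $Y$. Translate each group in its $\F^B$-index so that a largest entry of the group has index $x'=0$. Call the result $Y^*$. Let $x$ be uniform on $(\F^B)^r$ and independent of the array, and put
\begin{equation}\label{eq:shift}
Y_{u,x',j}=Y^*_{u,x'-x_u,j}.
\end{equation}
The total translations are uniform and independent of the original array. So \eqref{eq:shift} again has the i.i.d.\ law.

Define $Y'$ by the same formula, with $x$ still independent of $Y^*$, but now having density
\[
\frac{11}{12}+\frac1{12}\cdot\frac{f(x)}{\E f}
\]
with respect to the uniform law. Here $\E f$ is the uniform average, and $\E f\ge1/2$ by Lemma \ref{lem:dense}.

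Given $Y^*$, an additive function of the array \eqref{eq:shift} has the form $\sum_uF_u(x_u)$. Lemma \ref{lem:additive} therefore gives
\[
\P(Z(Y')\ge0)\le\Big(\frac{11}{12}+1\Big)\P(Z(Y)\ge0)+Q^{-4BC+o(1)} .
\]
By \eqref{eq:size}, this implies \eqref{eq:dom}.

Let $\mathcal H$ be the event that no coordinate is crowded, that $D_1\le\tau/20$, and that at least $r/4$ groups have maximum at least $\tau$. It is invariant under translations of the groups, so it depends only on $Y^*$. By symmetry and \eqref{eq:m}, each group has maximum at least $\tau$ with probability at least $1-e^{-1/2}>0.39$. The proportion of such groups is therefore at least $1/4$ with probability at least $(0.39-0.25)/0.75>1/6$. By Lemma \ref{lem:noise}, $\P(\mathcal H)\ge1/7$.

Suppose that $\mathcal H$ holds and $f(x)>0$. Choose a valid pair $(x,J)$, and let $U'$ be the set of groups with maximum at least $\tau$. For $u\in U'$, the slab $\Sigma(u,J,(x_u)_J)$ contains that maximum and no other large coordinate. Its sum is thus at least $19\tau/20$. The corresponding $t\in T$ satisfies $\langle t,Y'\rangle\ge r\tau/5$.

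Under the new law of $x$ we have $f(x)>0$ with probability at least $1/12$, independently of $\mathcal H$. By Lemma \ref{lem:S},
\[
\P\big(\max_{t\in T}\langle t,Y'\rangle>KS(T)\big)\ge1/84 .
\]
Since $d\to\infty$ with $\tau$, Proposition \ref{prop:example} is proved. \qed

\section{Application}

We return to the notation of Sections 2--4 and turn Theorem \ref{thm:formula} into an algorithm. The input is a list of the points of $T$, with rational coordinates. We say that the tails are \emph{efficiently computable} if $\P(|Y_i|>2^j)$, $j\ge0$, can be evaluated to within $2^{-b}$ in time polynomial in $j$, $b$ and the input length.

\begin{theorem}\label{thm:alg}
Fix $\alpha\ge1$ and $2<q\le3$. For independent symmetric variables that satisfy \eqref{eq:tail} and have efficiently computable tails, a deterministic polynomial-time algorithm finds a number $\widehat S$ with
\[
L^{-1}S(T)\le\widehat S\le LS(T).
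\]
The constant $L$ is universal. The polynomial bounding the running time depends on $\alpha$, $q$ and the procedure evaluating the tails.
\end{theorem}

\begin{proof}
\emph{Step 1: finite rational laws.} Let $v_*$ be the least element of $\D$ above $10\beta d$. By \eqref{eq:M},
\[
\E\bar Y_i\one\{\bar Y_i>v_*\}\le\beta/v_*\le1/(10d).
\]
For $2\le v\le v_*$, round $\P(\bar Y_i=v)$ down to a nonnegative rational number, with error at most $1/(20dv_*)$. Put all remaining mass at $1$.

This defines independent variables $V_i$ that satisfy \eqref{eq:M}. They can be coupled with the $\bar Y_i$ so that $V_i\in\{1,\bar Y_i\}$ and $\E(\bar Y_i-V_i)\le1/(5d)$. By \eqref{eq:diam}, every coordinate of every $t\in T$ is at most $2S_{\bar Y}$ in modulus. Hence $\frac35S_{\bar Y}\le S_V\le S_{\bar Y}$. In view of \eqref{eq:SV}, it suffices to approximate $S_V$.

The numbers $\rho_k(x)$, for $x\in T-T$ and $k\le k_*+6$, can now be computed exactly. We have $\rho_k(x)=0$ if $|\supp x|\le2^k$. Otherwise $\rho_k(x)$ is one of the polynomially many powers of $2$ between $\min\{|x_i|:x_i\ne0\}$ and $2v_*\|x\|_1$.

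\emph{Step 2: a good chain.} For $1\le k<k_*$ and $s,t\in T$, introduce variables subject to
\[
0\le z_{k,t,s}\le\mu_{k,s},\qquad\sum_sz_{k,t,s}=1,\qquad\sum_s\mu_{k,s}\le N_k .
\]
Put $R_k(t)=\sum_sz_{k,t,s}\rho_{k+2}(t-s)$, and minimize
\[
\max_{t\in T}\Big(\rho_2(t)+\sum_{1\le k<k_*}2^kR_k(t)\Big).
\]
This is a linear program of polynomial size. Choosing one point in each cell of the partitions in Theorem \ref{thm:BM} gives a feasible solution of value at most $L_0S_V$.

We round an optimal solution by the filtering method used for facility location \cite{lv,sta}. Fix $k$. By Markov's inequality, the ball
\[
\{s\in T:\rho_{k+2}(t-s)\le2R_k(t)\}
\]
has $\mu_k$-mass at least $1/2$. Scan $T$ in nondecreasing order of $R_k$, and select a point when its ball is disjoint from the balls of all previously selected points. At most $2N_k$ points are selected.

For every $t$ there is a selected point $\pi_k(t)$ whose ball meets that of $t$ and for which $R_k(\pi_k(t))\le R_k(t)$. By \eqref{eq:tri}, $\rho_{k+4}(t-\pi_k(t))\le2R_k(t)$. Together with $\pi_0(t)=0$ and $\pi_{k_*}(t)=t$, these maps form a chain with $\Gamma\le2L_0S_V$.

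\emph{Step 3: the spread measure.} Choose an integer $H\le C(\alpha,q)n^{L\alpha^q/(q-2)}$ that satisfies \eqref{eq:H}. Starting from $\varnothing$, list $\W_H$ by adding one site at a time. There are at most $d(1+\log_2H)$ sites to try, and membership is checked directly. Since $\W_H$ is closed under subsets, every pattern is found. By Lemma \ref{lem:count}, this takes polynomial time, and \eqref{eq:LP} is a linear program of polynomial size with rational data.

Solve it and output $\widehat S=\Gamma+\Lambda_H$. Theorem \ref{thm:formula} gives $S_V\lesssim\widehat S\lesssim S_V$.
\end{proof}

\end{document}
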